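# The Price of Precision for Bidirectional Rules under Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional uncertain rules and conditional independences are two means of sharpening probabilistic bounds. On trees of events, either one alone admits precise deduction in polynomial time. We determine what happens when both are used. Precise rule chaining becomes NP-hard, and for seven identical rules the precise bound need not be expressible by radicals. Queries whose premise is one basic event still have a fully polynomial approximation scheme, however improbable the premise. For conjunctive premises, it is NP-hard to tell a precise interval of almost $[0,1]$ from one of almost $[1,1]$.

## 1 Introduction

Reasoning with probability intervals has developed along two lines. The first makes no independence assumptions and gains its strength from *bidirectional* rules, which bound both $P(B|A)$ and $P(A|B)$. Building on [DPT 90], Thöne, Güntzer and Kießling found the precise bounds for chaining two such rules ([TGK 92], theorem 3.2). Lukasiewicz showed that whole trees of them can be handled in polynomial time ([Luk 99]).

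The second line directs all rules from causes to effects and relies on *conditional independence*. Again [TGK 92] contains a precise chaining theorem (theorem 3.3), and again trees are tractable, by the 2U algorithm for binary credal networks ([FaZa 98]). Such trees are NP-hard once ternary variables are admitted ([MCBA 13]), but even then they have a fully polynomial approximation scheme ([MCZ 12]).

The DUCK calculus of [TGK 92] accepts both kinds of knowledge in one rule base, while each of its two precision theorems uses only one kind. This suggests our question: *can bidirectional rules be chained precisely under independence?* For three events, sound bounds of this type appear in section 9 of [ADP 91]. Logical credal networks ([QMG 21]) also admit such rule bases, and treat them by nonlinear programs of exponential size or by message passing without a general guarantee. We know of no earlier analysis of precise bounds for long chains or trees of this kind. Since the variables are binary and both ingredients are tractable, one might expect another efficient propagation scheme. We show that there is none unless P = NP.

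Section 2 introduces rule trees under independence, with an example that rules out analytical bounds of the familiar kind. Section 3 proves that precise chaining is NP-hard, that queries with one premise can be approximated, and that queries with many premises cannot. Section 4 summarizes the results and lists what remains open.

## 2 Rule Trees under Independence

### 2.1 Rules and Models

We use the notation of [TGK 92]. An event $X$ and its complement $\overline X$ are basic events, which we call the *sides* of $X$. A conjunctive event is an intersection of basic events. All bounds in rules are rational numbers written in binary.

**Definition 2.1 (Uncertain rules)**
The rule $A\xrightarrow{u_1,u_2}B$ states that $u_1\le P(B|A)\le u_2$. The bidirectional rule $A\xleftrightarrow[v_1,v_2]{u_1,u_2}B$ states in addition that $v_1\le P(A|B)\le v_2$. Equal bounds are written once.

**Definition 2.2 (Rule tree)**
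A *rule tree* is a tree whose nodes are events. Each link carries finitely many rules, in either direction, between a side of one end and a side of the other. It is *plain* if each link carries just one rule $X\xleftrightarrow[v_1,v_2]{u_1,u_2}Y$, between the unnegated ends, with $0<u_1,v_1<1$. It is a *rule chain* if the tree is a path.

**Definition 2.3 (Model, precise bounds)**
A *model* is a distribution $P$ that satisfies the rules and the following conditions at every node $X$. The *marginal* $P(X)$ lies in $(0,1)$, and the parts into which $X$ separates the tree are mutually independent given either side of $X$. The *precise bounds* $z_1,z_2$ for $P(B|A)$ are its infimum and supremum over all models with $P(A)>0$.

The *table* of a link is the joint distribution of its two ends. A family of tables is *consistent* if the tables agree on the marginal of each node. By the usual factorization along a tree, models correspond exactly to consistent families that satisfy the rules and have marginals in $(0,1)$. Rules are linear constraints on tables, so these families form a convex set.

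Every plain tree has models with arbitrarily small marginals. Indeed, put $P(XY)=u_1P(X)=v_1P(Y)$ on each link and make the remaining common factor small. All table entries are then positive. By convexity, strictly positive models are therefore dense among all models of a plain tree. Thus our hardness results also hold under the convention of [TGK 92], where independence statements require positive conditioning events.

### 2.2 Rule Chaining

We write $o(X)=P(X)/P(\overline X)$ for the odds of $X$, and $t(X)=\ln o(X)$. The correlation of the indicators of $X$ and $Y$ is denoted by $\rho(X,Y)$.

**Lemma 2.4 (Chaining)**
*In a model of a rule chain $X_0,\dots,X_n$ let $p_i=P(X_i)$ and $\lambda_i=P(X_i|X_{i-1})-P(X_i|\overline{X_{i-1}})$. Then*

$$P(X_n|X_0)=p_n+(1-p_0)\prod_i\lambda_i=p_n\left(1+\frac{\prod_i\rho(X_{i-1},X_i)}{\sqrt{o(X_0)\,o(X_n)}}\right).\tag{1}$$

*Moreover, with $s=1$ if $\rho(X,Y)\ge0$ and $s=-1$ otherwise,*

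$$|\rho(X,Y)|\le e^{-|t(Y)-s\,t(X)|/2}.\tag{2}$$

**Proof:** Both facts are standard. Independence gives $P(X_i|X_0)-p_i=\lambda_i\,(P(X_{i-1}|X_0)-p_{i-1})$. Together with

$$\lambda_i=\rho(X_{i-1},X_i)\sqrt{\frac{p_i(1-p_i)}{p_{i-1}(1-p_{i-1})}}$$

this yields (1). For (2), complement $X$ if necessary so that $s=1$, and assume by symmetry that $P(X)\le P(Y)$. The covariance is at most $P(X)P(\overline Y)$, hence $\rho(X,Y)\le\sqrt{o(X)/o(Y)}$. ∎

**Example (No bound in radicals)**

Consider the seven rules $X_{i-1}\xleftrightarrow[0.1]{0.1}X_i$, $1\le i\le7$. All marginals equal one number $p$, which can be anything in $(0,1/1.9]$. So all $\lambda_i$ equal $\lambda=(0.1-p)/(1-p)$, which ranges over $[-0.9,0.1)$. By (1),

$$P(X_7|X_0)=1-0.9\,q(\lambda),\qquad q(\lambda)=1+\lambda+\dots+\lambda^6.$$

Since $q(-2/3)$ is smaller than $q(-0.9)$ and $q(0.1)$, the bound $z_2\approx0.428$ is attained at a zero $\lambda^*$ of $q'$. Then $1/\lambda^*$ is a zero of $h=x^5+2x^4+3x^3+4x^2+5x+6$. This polynomial has the following factorizations into irreducibles:

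$$h\equiv(x+3)(x^4+4x^3+x^2+x+2)\pmod 5,$$
$$h\equiv(x^2+7x+3)(x^3+14x^2+16x+2)\pmod{19}.$$

The degrees show that $h$ is irreducible over $\mathbb Q$. By Dedekind's theorem its Galois group has an element of cycle type $(2,3)$. It therefore contains a transposition and equals $S_5$.

If $q(\lambda^*)$ were rational, the sextic $q-q(\lambda^*)$ would have five double zeros. So $z_2$ is irrational and generates the quintic field $\mathbb Q(\lambda^*)$. Consequently no formula built from the rule bounds by arithmetic, roots, minima and maxima gives $z_2$.

## 3 The Complexity of Precise Bounds

Our reductions start from the NP-complete problem PARTITION ([GaJo 79]). Given positive integers $a_1,\dots,a_k$ with even sum $2T$, it asks for a *solution*, that is, a set $I$ with $\sum_{i\in I}a_i=T$.

### 3.1 Precise Rule Chaining

The lower bound for a plain chain is easy. We always have $P(X_n|X_0)\ge\prod_iP(X_i|X_{i-1})$, and by (1) the small models of section 2.1 approach equality. So $z_1$ is the product of the forward lower bounds. The upper bound behaves differently.

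**Theorem 3.1 (Hardness of precise rule chaining)**
*Given a plain rule chain with ends $A$ and $Z$ and a rational number $r$, it is NP-hard to decide whether the precise upper bound $z_2$ for $P(Z|A)$ exceeds $r$.*

Without the independences this problem is polynomial by [Luk 99]. The reduction of [MCBA 13] also starts from PARTITION, but uses a branching tree, a ternary variable and many observed nodes. Here the discrete choice is the sign of the correlation on a link.

Put $\delta=1/(100T^2)$, $\eta=\delta^2$ and $r=1-\delta(T+\frac12)$. The chain is $A,C_0,B_1,C_1,\dots,B_k,C_k,B_{k+1},Z$, with three kinds of links:

$$\begin{array}{lll}
\text{flip:}& A\xleftrightarrow[\eta]{\eta}C_0,\qquad B_{k+1}\xleftrightarrow[\eta]{\eta}Z,&\\[2mm]
\text{free:}& C_{i-1}\xleftrightarrow[\eta,1]{\eta,1}B_i&(1\le i\le k+1),\\[2mm]
\text{shift:}& B_i\xleftrightarrow[(1-\eta)/(1+\delta a_i)]{1-\eta}C_i&(1\le i\le k).
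\end{array}$$

The ends of a flip have equal marginals, which are at most $1/(2-\eta)\le(1+\eta)/2$. A shift enforces $P(C_i)=(1+\delta a_i)P(B_i)$.

**Proof: if there is a solution, then $z_2>r$**

Let $\sigma_i=1$ for $i\in I$ and $\sigma_i=-1$ otherwise, and let $S_i=\sum_{j\le i}\sigma_ja_j$. Then $S_0=S_k=0$ and $|S_i|\le T$. Give $A,C_0,B_{k+1},Z$ the marginal $\frac12$, and put $P(B_i)=(1+\sigma_i\delta S_{i-1})/2$ for $i\le k$. This determines valid tables for all flips and shifts, with all marginals in $[\frac13,\frac23]$.

We call the sides $A,\overline{C_0},\overline{B_{k+1}},Z$ *preferred*. For $1\le i\le k$ we prefer $B_i,C_i$ if $\sigma_i=1$, and their complements otherwise. In both cases the preferred sides of $B_i$ and $C_i$ have the probabilities

$$\tfrac12(1+\delta S_{i-1})\qquad\text{and}\qquad\tfrac12(1+\delta S_i+\delta^2a_iS_{i-1}).$$

On a free link we mix two tables with the given marginals. The first, with weight $1-3\eta$, makes the less probable preferred side a subset of the other preferred side. The second, with weight $3\eta$, makes the ends independent. Both conditional probabilities are then at least $\eta$, so we have a model.

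The *loss* of a link is the probability of missing the preferred side of its right end, given the preferred side of its left end.

(i) A flip, and a shift with $\sigma_i=1$, loses $\eta$.

(ii) A shift with $\sigma_i=-1$ loses $P(C_i|\overline{B_i})=(\delta a_i+\eta)\,o(B_i)\le\delta a_i(1+3\delta T)+2\eta$.

(iii) The free link after $C_i$ loses at most $\frac32\delta^2a_iT+3\eta$, where $a_0=0$.

By independence, $P(Z|A)$ is at least one minus the sum of the losses. Using $k\le2T$ we get

$$P(Z|A)\ge1-\delta T-6\delta^2T^2-(5k+5)\eta\ge1-\delta T-21\delta^2T^2>r.\qquad∎$$

**Proof: if there is no solution, then $z_2<r$**

Take any model. A flip with common marginal $p$ has $\lambda=\rho=(\eta-p)/(1-p)$. If $p<\eta$ for one of the flips, then $|\lambda|\le\eta$, and (1) gives $P(Z|A)<\frac34<r$. So assume $p\ge\eta$ for both. Then each flip satisfies $|\rho|\le\min(o,1)$, that is,

$$|\rho|/\sqrt o\le e^{-|t|/2},\tag{3}$$

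where $o$ and $t$ refer to either of its ends.

Attach signs $s(X)=\pm1$ to the nodes $C_0,B_1,\dots,B_{k+1}$, changing the sign exactly at links with negative correlation. Put $\tau(X)=s(X)t(X)$. Let $\ell$ be the total length of the closed walk

$$0,\ \tau(C_0),\ \tau(B_1),\ \tau(C_1),\ \dots,\ \tau(B_{k+1}),\ 0$$

on the real line. From (1), (2) and (3) we obtain

$$P(Z|A)\le\tfrac12(1+\eta)(1+e^{-\ell/2}).\tag{4}$$

We claim that $\ell/2\ge w:=2\delta(T+1)(1-3\delta T)$. Note that $w\le4\delta T$.

Case [1]: Some $|\tau(X)|$ exceeds $4\delta T$. Then $\ell/2>4\delta T\ge w$.

Case [2]: All $|\tau(X)|$ are at most $4\delta T$. Then $P(C_i)<1-\eta$, so every shift has positive correlation. The derivative of $t$ with respect to $\ln p$ is $1+e^t$, which is at least $2-4\delta T$ in this range. Hence

$$|\tau(C_i)-\tau(B_i)|\ge(2-4\delta T)\ln(1+\delta a_i)\ge2\delta a_i(1-3\delta T).$$

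Each shift moves the walk up or down. As there is no solution, the $a_i$ belonging to one of the two directions sum to at least $T+1$. A closed walk travels the distance $\ell/2$ in each direction, which proves the claim.

Finally $e^{-w}\le1-w+w^2/2\le1-2\delta(T+1)+20\delta^2T^2$. So (4) yields

$$P(Z|A)\le1-\delta(T+1)+11\delta^2T^2<r.\qquad∎$$

### 3.2 Almost Precise Bounds for One Premise

The gap in theorem 3.1 is exponentially small. The next theorem shows that no inverse polynomial gap is hard, even for trees that are not plain.

**Theorem 3.2 (Approximation for one premise)**
*Let a rule tree, a basic event $A$, a conjunctive event $B$ and a rational $\varepsilon\in(0,1)$ be given. In time polynomial in the input length and $1/\varepsilon$, one can decide whether there is a model and, if so, compute $y_1,y_2$ with*

$$z_1-\varepsilon\le y_1\le z_1\le z_2\le y_2\le z_2+\varepsilon,$$

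*where $z_1,z_2$ are the precise bounds for $P(B|A)$.*

The scheme of [MCZ 12] requires that the local distributions can be chosen independently, which bidirectional rules prevent. The general scheme of [BiMu 15] violates constraints by a small tolerance. That is not sufficient here, since $P(A)$ and other marginals may be far smaller than the tolerance. We assume no lower bound on any marginal.

The median argument in step 2 below is classical ([BaPi 75], [JCC 98]). Step 4 is dynamic programming with rounding, in the spirit of [MCZ 12].

**Proof:**

Root the tree at the node $X_0$ of which $A$ is a side. For $1\le i\le n$, link $i$ joins $X_i$ to its parent $X_{\pi(i)}$. Its *transitions* are the probabilities of $X_i$ given the two sides of the parent. Then $P(B|A)=f(\xi)$ is a function of the vector $\xi$ of all transitions. Changing one link at a time shows that

$$|f(\xi)-f(\xi')|\le n\,\|\xi-\xi'\|_\infty.\tag{5}$$

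Put $g=\lceil12n^2/\varepsilon\rceil$ and $\gamma=1/g$.

*Step 1: Limiting the scales.* Given a model, enclose each transition in an interval $[j\gamma,(j+1)\gamma]$ with integer $j$. These are linear constraints on the tables. Add the rules and consistency, and maximize $\mu$ subject to $\mu\le P(X_i)\le1-\mu$ for all $i$. This linear program has polynomial size and a positive optimum. By the size bound for vertices ([Sch 86], chapter 10), the optimum is at least $2^{-N}$, for a polynomially bounded $N\ge2$ that can be computed in advance.

So after changing the transitions by at most $\gamma$, we may assume that every marginal lies in one of the *cells*

$$[2^{-j-1},2^{-j}],\qquad[1-2^{-j},1-2^{-j-1}]\qquad(1\le j<N).$$

Within a cell, both $p$ and $1-p$ vary by a factor of at most 2.

*Step 2: Frames.* Let $R_i\subseteq[0,1]^2$ be the convex polygon of pairs of marginals that the rules of link $i$, read as linear constraints, allow. Put

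$$Q=\{p\in[0,1]^{n+1}:(p_{\pi(i)},p_i)\in R_i\text{ for all }i\}.$$

For nodes $i,j$ and a cell $\Gamma$, compute by linear programming the interval

$$I_i(j,\Gamma)=\{p_i:p\in Q,\ p_j\in\Gamma\}.$$

Let $\mathcal J_i$ consist of the closed intervals, possibly single points, that lie within a cell and whose endpoints are among those of the nonempty $I_i(j,\Gamma)$. There are $O(n^2N^2)$ of them.

A *frame* is a choice of $J_i\in\mathcal J_i$ for all nodes such that every $R_i\cap(J_{\pi(i)}\times J_i)$ projects onto both $J_{\pi(i)}$ and $J_i$. In a frame, any value in any $J_h$ extends link by link to a model with all marginals in the frame.

We claim that every $p^*\in Q$ whose coordinates lie in cells $\Gamma_0,\dots,\Gamma_n$ belongs to a frame. Let $J_i$ be the $i$-th projection of $Q\cap\prod_j\Gamma_j$. These intervals contain the $p_i^*$ and have the projection property. To see that $J_i\in\mathcal J_i$, we show

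$$J_i=\bigcap_jI_i(j,\Gamma_j).$$

The inclusion $\subseteq$ is clear. For the converse, note that $Q$ is closed under the coordinatewise median of three points. Indeed, suppose that three points of the plane satisfy $ax+by\le c$. For at least two of them $ax$ is at least its value at the median, and likewise for $by$. One point has both properties, so the median satisfies the inequality.

Now let $x$ lie in the intersection; in particular $x\in\Gamma_i$. Any two of the conditions $p_i=x$ and $p_j\in\Gamma_j$ $(j\ne i)$ can be met in $Q$. Suppose that any $m-1$ of them can be met, and consider $m\ge3$ conditions. Omit three different ones in turn and take the median of the three resulting points. Each condition holds for two of these points, and hence for their median. By induction all conditions can be met, so $x\in J_i$.

*Step 3: Sketches.* Divide each interval of $\mathcal J_i$ into $g$ closed pieces of equal length. A *sketch* consists of a frame, a piece of each $J_i$, and a vector $\hat\xi$ of transitions from $\{0,\gamma,\dots,1\}$, subject to one requirement. Each link $i$ must have a table $M_i$ that satisfies its rules, has its marginals in the chosen pieces, and has transitions within $\gamma$ of those in $\hat\xi$. The tables need not be consistent.

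By steps 1 and 2, every model has a sketch with $\|\xi-\hat\xi\|_\infty\le2\gamma$. Conversely, we show that every sketch has a model with $\|\xi-\hat\xi\|_\infty\le(4n+1)\gamma$.

Fix a point $b_h$ in the piece of each node $h$. For each of the $2n$ pairs $c=(i,h)$ of a link and one of its ends, write the marginal of $M_i$ at $h$ as $b_h+\gamma\Delta_c$. Then $|\Delta_c|$ is at most the length of $J_h$. Choose $x,x'\in J_h$ with $x-x'=\Delta_c$, and extend both values to models in the frame.

Let the family $U^c$ take its tables from the model for $x'$ on link $i$ and on all links reached from $h$ through $i$. Elsewhere it takes them from the model for $x$. Thus $U^c$ is consistent, except that at $h$ the marginal of link $i$ deviates from $x$ by $-\Delta_c$. In

$$M_i'=\frac{M_i+\gamma\sum_cU_i^c}{1+2n\gamma}$$

all deviations cancel, so the $M_i'$ are consistent. As convex combinations they satisfy the rules and have marginals in the frame. Hence they form a model.

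A transition of $M_i'$ from a side $F$ of the parent is a weighted mean of the corresponding transitions of $M_i$ and the $U_i^c$. Relative to $M_i$, each $U_i^c$ has the weight $\gamma\,U_i^c(F)/M_i(F)$. This is at most $2\gamma$, because both marginals lie in one cell. So the transition moves by at most $4n\gamma$, as required.

*Step 4: Optimizing over sketches.* We evaluate $f(\hat\xi)$ from the leaves upwards. For a side $F$ of $X_i$, initialize $m_i(F)$ to 0 if $\overline F$ occurs in $B$, and to 1 otherwise. For each child $X_j$ in turn, multiply $m_i(F)$ by $\sum_G\hat\xi(G|F)\,m_j(G)$, where $G$ runs over the sides of $X_j$, and round down to a multiple of $\gamma$. Each link contributes one rounding error, so $m_0(A)$ is within $n\gamma$ of $f(\hat\xi)$.

The conditions on a sketch concern one link at a time, and are tested by linear programs of fixed dimension. We can therefore compute, child by child, all attainable tuples

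$$(J_i,\ \text{piece of }J_i,\ m_i(X_i),\ m_i(\overline{X_i})).$$

There are polynomially many. None survives at the root exactly if there is no model. Otherwise, by step 3 and (5), the least and greatest values of $m_0(A)$ are within $(4n^2+2n)\gamma\le\varepsilon/2$ of $z_1$ and $z_2$. Moving them outwards by $\varepsilon/2$ gives $y_1$ and $y_2$. ∎

### 3.3 Conjunctive Premises

With several premises, improbable evidence can magnify a tiny difference between two models. Conditioning on improbable evidence is a known source of hardness in multiply connected Bayesian networks ([DaLu 93]). Bidirectional rules make it one on trees of binary events.

**Theorem 3.3 (Inapproximability for conjunctive premises)**
*From an instance of PARTITION and an integer $m\ge2$ in unary, one can construct in polynomial time a plain rule tree with an inner node $H$ such that the following holds. Let $E$ be the conjunction of all leaves, and let $z_1,z_2$ be the precise bounds for $P(H|E)$.*

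(a) *If there is no solution, then $[z_1,z_2]\subseteq[1-2^{-m},1]$.*

(b) *If there is a solution, then $[z_1,z_2]\supseteq[2^{-m},1-2^{-m}]$.*

*The tree is a path with at most two further leaves at each node.*

Thus, unless P = NP, every sound polynomial-time calculus fails to derive even $E\xrightarrow{0.01,1}H$ from some plain tree that entails $E\xrightarrow{0.99,1}H$. Queries of this form are answered exactly in polynomial time by [Luk 99] without independences, and by [FaZa 98] for rules directed away from a root.

The construction uses the marginals along the path to accumulate a subset sum. Near certainty can travel from one end of the path to the other only if that sum is $T$. We first describe how certainty crosses a single link.

**Lemma 3.4 (Link)**
*Let $X,Y$ be adjacent, let $F$ be a side of $X$, and let $E$ be an event of positive probability on nodes that $Y$ separates from $X$. Put $\beta=P(\overline F|E)$.*

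(a) *Each side $G$ of $Y$ satisfies $\beta\le P(\overline F|G)+P(\overline G|E)$.*

(b) *If $P(\overline F)\ge\frac14$ and $\beta<\frac18$, then some side $G$ of $Y$ satisfies $P(\overline F|G)\le2\beta$ and $P(\overline G|E)\le4\beta$.*

**Proof:** We have $\beta=P(\overline F|G)P(G|E)+P(\overline F|\overline G)P(\overline G|E)$, which gives (a). For (b) choose $G$ with $P(G|E)\ge\frac12$. Then $P(\overline F|G)\le2\beta<P(\overline F)$. Hence $P(\overline F|\overline G)\ge\frac14$, and the second bound follows. ∎

Next we need a component that reverses the side on which certainty lies, while keeping the marginals proportional. Let $0<\eta\le0.01$.

- A *witness* of $X$ is a new leaf $W$ with $X\xleftrightarrow[1/(1+\eta)]{1/2}W$. It satisfies $P(W|\overline X)=\eta\,o(X)/2$.
- An *inverter* of ratio $\kappa$ is a link $X\xleftrightarrow[\eta^2]{\kappa\eta^2}Y$ with one new witness at each end.
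- A *wire* $X\overset{\kappa}{\Longrightarrow}Y$ consists of three inverters in series, with the ratios $\frac18$, $1$ and $8\kappa$.

A wire enforces $P(Y)=\kappa P(X)$. Suppose that this equation holds and both marginals lie in $[\frac14,\frac34]$. Then the ends of each inverter have marginals at least $\frac1{32}$, with sum at most $\frac{27}{32}$. In particular, valid tables exist for the whole wire.

**Lemma 3.5 (Wire)**
*There is an absolute integer constant $K\ge4$ with the following property. Let $X\Longrightarrow Y$ be a wire with $P(X),P(Y)\in[\frac14,\frac34]$. Let $E$ be an event of positive probability on nodes that $Y$ separates from the wire, and let $E'$ be its conjunction with the six witnesses. Then for $(F,G)=(X,\overline Y)$ and for $(F,G)=(\overline X,Y)$,*

$$K^{-1}P(\overline G|E)\le P(\overline F|E')\le K\,(P(\overline G|E)+\eta).$$

**Proof:** It suffices to prove this for one of the inverters, with its witnesses $V$ of $X$ and $W$ of $Y$. Three applications then give the lemma with a larger constant.

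Write $\asymp$ for equality up to absolute constant factors. We have $P(X|Y)=\eta^2$ and $P(V|\overline X)\asymp P(W|\overline Y)\asymp\eta$. By the bounds on the marginals, each of $P(\overline X|Y)$, $P(X|\overline Y)$, $P(\overline X|\overline Y)$, $P(V|X)$ and $P(W|Y)$ is $\asymp1$. Put $b=P(Y|E)$. Summing over the sides of $Y$ gives

$$P(XVW|E)\asymp b\eta^2+(1-b)\eta,\qquad P(\overline XVW|E)\asymp b\eta+(1-b)\eta^2.$$

The sum of the two is $\asymp\eta$. Therefore

$$P(X|EVW)\asymp(1-b)+\eta b,\qquad P(\overline X|EVW)\asymp b+\eta(1-b),$$

which implies both assertions. ∎

We can now describe the tree of theorem 3.3. Its parameters are

$$\delta=\frac1{100T},\qquad\kappa_i=\frac1{1+\delta a_i/2},\qquad\alpha=\frac{\delta}{5k+5},$$

$$\beta_0=\frac{\alpha}{K^{4k+3}},\qquad\theta=2^{-m-1}\beta_0,\qquad\eta=\frac{2^{-m}\theta}{12\,(2K)^{2k+1}}.$$

All of them have polynomially many digits. From left to right, the path consists of a head, $k$ blocks and a tail:

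$$\begin{array}{ll}
\text{head:}& W_0\xleftrightarrow[1/2]{1/(1+\theta)}H\xleftrightarrow[\eta/4]{\eta}C_0\xleftrightarrow[1/2]{1/2}A_0\overset{1-3\delta T/2}{\Longrightarrow}C_1\\[3mm]
\text{block }i:& C_i\xleftrightarrow[1/4,\,1]{1/2}B_i\overset{\kappa_i}{\Longrightarrow}B_i'\xleftrightarrow[1/2]{1/4,\,1}A_i\overset{1/\kappa_i}{\Longrightarrow}C_{i+1}\\[3mm]
\text{tail:}& C_{k+1}\xleftrightarrow[1/2]{1/2}A_{k+1}\xleftrightarrow[\eta]{\eta/4}D
\end{array}$$

For a displayed node $X$ from $C_0$ to $A_{k+1}$, let $E_X$ be the conjunction of $D$ and the witnesses of all wires to the right of $X$. The *doubt* of a side $F$ of $X$ is $P(\overline F|E_X)$. These conditional probabilities exist, since in a model of a plain tree the conjunction of all nodes has positive probability.

Write $x_i=P(C_i)$ and let $\beta$ be the doubt of $C_0$. For $i\in\{0,k+1\}$ the rules give

$$P(A_i)=x_i,\qquad P(\overline{C_i}\,\overline{A_i})=1-\tfrac32x_i.\tag{6}$$

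We first relate the query to $\beta$. Put $E^*=E_{C_0}$, so that $E=W_0E^*$. Independence gives

$$\frac{P(H|E)}{P(\overline H|E)}=\frac1\theta\cdot\frac{P(E^*|H)}{P(E^*|\overline H)},\qquad\frac{P(E^*|H)}{P(E^*)}=\frac{\eta(1-\beta)}{x_0}+\frac{(1-\eta)\beta}{1-x_0}.$$

By (6), $x_0\le\frac23$ and $P(H)=x_0/4\le\frac16$. So $H$ has probability at most $\frac12$ given either side of $C_0$, and hence given $E^*$. It follows that

$$\frac{P(E^*|\overline H)}{P(E^*)}=\frac{P(\overline H|E^*)}{P(\overline H)}\in[\tfrac12,\tfrac65].$$

We conclude that

$$\frac{P(H|E)}{P(\overline H|E)}\ge\frac{\beta}{2\theta}\ \text{ always},\qquad\frac{P(H|E)}{P(\overline H|E)}\le\frac{6(\eta+\beta)}{\theta}\ \text{ if }x_0=\tfrac23.\tag{7}$$

In particular, $\beta\ge\beta_0$ implies $P(H|E)\ge1-2^{-m}$.

**Proof of theorem 3.3 (a):**

It suffices to extract a solution from a model with $\beta<\beta_0$. Starting with the side $C_0$, we move to the right. We select a side of each displayed node by lemma 3.4(b) at a link, and by lemma 3.5 at a wire. There are $4k+3$ steps up to $A_{k+1}$, and each multiplies the doubt by at most $K$. So all selected sides have doubt below $\alpha\le0.001$. The hypotheses on the marginals are checked below.

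Since $P(\overline{C_0}|A_0)=\frac12>2\alpha$, the first step selects $\overline{A_0}$, and (6) gives $|x_0-\frac23|\le2\alpha$. The wire then selects $C_1$, with $|x_1-(\frac23-\delta T)|\le2\alpha$.

Suppose that $C_i$ is selected. Both sides of $B_i'$ have probability $\frac12$ given $A_i$. So block $i$ will select $\overline{A_i}$, and then $C_{i+1}$. There are two possibilities in between. In each, lemma 3.4(b) places the numbers $s,s'$ in $[0,2\alpha]$.

Case [1]: $B_i$ and $\overline{B_i'}$ are selected. Put $s=P(\overline{C_i}B_i)$ and $s'=P(B_i'\overline{A_i})$. Then $P(B_i)=x_i/2+s$ and $P(B_i')=P(A_i)/2+s'$. The ratios of the wires yield

$$x_{i+1}=x_i+2s-2s'/\kappa_i.$$

Case [2]: $\overline{B_i}$ and $B_i'$ are selected. Put $s=P(\overline{C_i}\,\overline{B_i})$ and $s'=P(\overline{B_i'}\,\overline{A_i})$. Then $P(\overline{B_i})=x_i/2+s$ and $P(\overline{B_i'})=P(A_i)/2+s'$. Since $2(1/\kappa_i-1)=\delta a_i$, we get

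$$x_{i+1}=x_i+\delta a_i+2s-2s'/\kappa_i.$$

In both cases $|2s-2s'/\kappa_i|\le5\alpha$, because $1\le1/\kappa_i\le1.01$. Let $I$ be the set of blocks in case [2]. Inductively,

$$\Bigl|x_i-\tfrac23-\delta\Bigl(\sum_{j\in I,\,j<i}a_j-T\Bigr)\Bigr|\le(5i-3)\alpha.\tag{8}$$

This also supplies the hypotheses on the marginals, each before it is needed. By (8), $x_i$ is within $0.02$ of $\frac23$. The first link of the block puts $P(B_i)$ within $0.02$ of $\frac13$ or $\frac23$, and $P(B_i')=\kappa_iP(B_i)$. The second link gives (8) for $x_{i+1}$, and $P(A_i)=\kappa_ix_{i+1}$. All these marginals, like $P(A_0)=x_0$, lie in $[\frac14,\frac34]$.

The last step selects $\overline{A_{k+1}}$, just as the first selected $\overline{A_0}$. So (6) gives $|x_{k+1}-\frac23|\le2\alpha$. Together with (8),

$$\delta\,\Bigl|\sum_{j\in I}a_j-T\Bigr|\le(5k+4)\alpha<\delta.$$

Hence $I$ is a solution. ∎

**Proof of theorem 3.3 (b):**

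Given a solution $I$, put $x_0=\frac23$. In block $i$ use the equations of case [2] if $i\in I$ and those of case [1] otherwise, always with $s=s'=0$. Then $x_{k+1}=\frac23$, and the displayed nodes from $C_0$ to $A_{k+1}$ have marginals in $[\frac14,\frac34]$. The interval rules hold, because $P(C_iB_i)=x_i/2$ and $P(B_i'A_i)=P(A_i)/2$ exceed $\frac14$. The remaining tables are valid as well, with $P(H)=P(D)=\frac16$. So we have a model.

Select sides as in part (a), and now move from right to left. The doubt of $\overline{A_{k+1}}$ is $P(A_{k+1}|D)=\eta$. On each displayed link between $C_0$ and $A_{k+1}$, the selected sides $F$ on the left and $G$ on the right satisfy $P(\overline F|G)=0$. This follows from (6) and $s=s'=0$. By lemma 3.4(a) these links do not increase the doubt. By lemma 3.5 each of the $2k+1$ wires turns a doubt $d$ into at most $K(d+\eta)$. Thus $\beta\le(2K)^{2k+1}\eta$, and (7) gives $z_1\le2^{-m}$.

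On the other hand, section 2.1 provides a model with $x_0\le\frac12$. It must have $\beta\ge\beta_0$, since otherwise the first step of part (a) would give $|x_0-\frac23|\le2\alpha$. So $z_2\ge1-2^{-m}$. ∎

## 4 Summary and Outlook

We have combined the two forms of knowledge behind the precise chaining theorems of [TGK 92]. Figure 1 compares the outcome with the known results.

| Knowledge | One premise | Conjunctive premise |
|---|---|---|
| Bidirectional rules ([Luk 99]) | polynomial | polynomial |
| Directed rules and independence ([FaZa 98]) | polynomial | polynomial |
| Bidirectional rules and independence | NP-hard, with a fully polynomial additive approximation scheme | NP-hard to approximate within any fixed error below $\frac12$ |

Figure 1: Precise bounds on trees of events.

For a rule base of the combined kind, the form of the query decides what a system can promise. With one premise it can guarantee any accuracy $\varepsilon$. By the proof of theorem 3.1, the dependence of its running time on $1/\varepsilon$ cannot be improved to a polynomial in $\log(1/\varepsilon)$ unless P = NP. With arbitrary conjunctive premises, no nontrivial additive accuracy can be guaranteed in polynomial time unless P = NP.

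Two questions remain open. First, theorem 3.3 uses a number of premises that grows with the instance, and we do not know whether two premises, or any fixed number, admit an approximation scheme. Second, both reductions use bounds with polynomially many digits, some of them exponentially close to 0 or 1. They do not settle the complexity for rules whose bounds come from a fixed finite scale.
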